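# Minimax-Optimal Estimation of Iterated Vol-of-Vol: The Role of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pre-estimated spot-variance based realized variance (PSRV) measures the vol-of-vol by taking the realized variance of local realized variances. We ask how many times this operation can be repeated. We prove that, from $N$ returns, the integrated volatility of order $m$ has minimax error of order $N^{-1/2^m}$, with constants that depend on neither $m$ nor $N$. Order $m$ is therefore consistently estimable if and only if $\log_2\log N-m\to\infty$. For every fixed $m$ we also find the exact minimax constant. Microstructure noise costs exactly one order.

## 1 Introduction

When the volatility of volatility (vol-of-vol) is modelled as a random process, as in Barndorff-Nielsen and Veraart (2009) and Sanfelici et al. (2015), it has a volatility of its own. Calibrating such a model means learning that quantity from prices.

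The integrated vol-of-vol has been studied extensively. Barndorff-Nielsen and Veraart (2009) introduced the PSRV. Vetter (2015) corrected its bias and reached the rate $N^{-1/4}$, which Hoffmann (2002) had proved optimal in a parametric model. Toscano et al. (2022) obtained the same rate with the Fourier method, and Li et al. (2022) obtained $N^{-1/8}$ from noisy prices. Liu (2026) determined the minimax rates under jumps of infinite variation. A Fourier estimator of the spot vol-of-vol is described in Sanfelici and Toscano (2024). To our knowledge, no rates of convergence are available beyond the vol-of-vol.

The work of Toscano and Recchioni (2020) gives a reason to look further. They propose to cancel the leading bias of the PSRV by choosing the local-window constant $\kappa=2\nu/\sqrt{\xi}$, where $\nu$ is the spot variance and $\xi$ the spot vol-of-vol, and they leave the non-parametric estimation of $\xi$ open. Estimating $\xi$ requires another window. As for the spot variance (Figueroa-López and Li, 2020), its best length depends on the volatility of the target. Estimating that volatility requires a third window, and so on. This leads to the following definitions.

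**Definition 1 (Volatility of order $m$).** Let $\nu_0:=p$ be the log-price on $[0,1]$, and define recursively $\nu_{j+1}(t)\,dt:=d\langle\nu_j,\nu_j\rangle_t$. The integrated volatility of order $m$ is $IV_m:=\int_0^1\nu_m(t)\,dt$.

Thus $\nu_1=\nu$ and $\nu_2=\xi$. A *cell* of mesh $\delta$ is an interval $I_i=((i-1)\delta,i\delta]\subset[0,1]$.

**Definition 2 (Iterated PSRV).** Let $\delta_1:=1/N$ and $Y_i^1:=N[p(i/N)-p((i-1)/N)]^2$. Given values $Y^j_i$ on the cells of mesh $\delta_j$ and a constant $\kappa_j>0$, put $k_j:=\lceil\kappa_j\delta_j^{-1/2}\rceil$ and $\delta_{j+1}:=2k_j\delta_j$. On each cell of mesh $\delta_{j+1}$, set
$$Y^{j+1}:=\frac{3}{\delta_{j+1}}\Big[(\bar Y_+-\bar Y_-)^2-\frac1{k_j^2}\sum_i(Y_i^j-\bar Y)^2\Big],$$
where $\bar Y_-$, $\bar Y_+$ and $\bar Y$ are the averages of $Y^j$ over the first half, the second half and the whole of the cell. Define
$$PSRV^{(m)}:=\delta_m\sum_iY_i^m,$$
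and let $\hat\nu_m(1)$ be the average of the last $\lfloor\delta_m^{-1/2}\rfloor$ values of $Y^m$. Both are set to zero if $\delta_m>1$.

For $m=2$ this is a disjoint-block variant of the corrected PSRV of Vetter (2015). The aim of this paper is to find how much accuracy each further order costs, for this or any other estimator.

## 2 Outline of the paper

In Section 3 we identify a property of local estimates that survives one PSRV step. In Section 4 we derive the minimax rate at all orders simultaneously, the exact constant at each fixed order, a central limit theorem, and the effect of noise. Section 5 concludes, and Appendix A contains the proofs.

Three tools come from earlier work.

- The lower bound on the rate uses coupling by feedback, a device from the ergodic theory of Markov processes (Hairer, 2002; Kulik and Scheutzow, 2018).
- The sharp estimator iterates the spectral weighting designed for noisy prices by Reiß (2011) and Altmeyer and Bibinger (2015).
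- The sharp lower bound represents scores by Gaussian integration by parts, as Gloter and Gobet (2008) do for hidden diffusions.

## 3 Preliminary results

**Assumption 1 (Data-generating process).** Let $B$ be a standard Brownian motion of any finite dimension for a filtration $(\mathcal F_t)$. For $j=0,\dots,m$,
$$d\nu_j=\mu_j\,dt+\sigma_j\cdot dB,\qquad \nu_{j+1}=|\sigma_j|^2.$$
Each $f\in\{\mu_j,\sigma_j\}$ is progressively measurable and satisfies, for all $q\ge2$ and $s,t\in[0,1]$,
$$\|f(t)\|_q\le q^L,\qquad \|f(t)-f(s)\|_q\le q^L|t-s|^{1/2}.$$

We write $\mathcal P_m(L)$ for the class of these models. It allows stochastic leverage between any two orders. Below, $E_{i-1}$ denotes conditional expectation given $\mathcal F_{(i-1)\delta}$.

**Definition 3 (Proxy).** Let $A\ge1$. A sequence $(Y_i)$ is a $(q,A)$-proxy of $\nu_j$ with mesh $\delta$ if
$$Y_i=\frac1\delta\int_{I_i}\nu_j\,dt+\varepsilon_i+r_i,$$
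where $\varepsilon_i$ and $r_i$ are $\mathcal F_{i\delta}$-measurable, $E_{i-1}\varepsilon_i=0$, and, for every deterministic scalar function $g$ with $|g|\le1$,
$$\|\varepsilon_i\|_q\le A,\quad \|r_i\|_q\le A\sqrt\delta,\quad \|E_{i-1}r_i\|_q\le A\delta,\quad \Big\|E_{i-1}\Big[\varepsilon_i\int_{I_i}g\,dB\Big]\Big\|_q\le A\delta .$$

Consider a cell of mesh $\Delta=n\delta$, written as $(0,\Delta]$, and put $t_i=i\delta$. A *weight* is a deterministic continuous function $\phi$, linear on each $I_i$, such that
$$\int_0^\Delta\phi^2=1,\qquad|\phi|\le\Gamma\Delta^{-1/2},\qquad|\phi'|\le\Gamma\Delta^{-3/2}.$$
With $a_i:=\phi(t_{i-1})-\phi(t_i)$ and $\bar Y$ the average of $Y_1,\dots,Y_n$, define
$$T:=\phi(\Delta)\nu_j(\Delta)-\phi(0)\nu_j(0)+\sum_{i=1}^na_iY_i,\qquad Y':=T^2-\sum_{i=1}^na_i^2(Y_i-\bar Y)^2. \tag{1}$$
If $\phi$ vanishes at both ends, $Y'$ depends on the $Y_i$ alone. The tent $\phi(t)=\sqrt{3/\Delta}\,(1-|2t/\Delta-1|)$, for which we may take $\Gamma=4$, gives Definition 2.

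**Lemma 1.** *Let Assumption 1 hold. There is $c=c(L,\Gamma)$ such that, for all $q\ge2$:*

*(i) $Y^1$ is a $(q,q^c)$-proxy of $\nu_1$;*

*(ii) if $j<m$, $Y$ is a $(2q,A)$-proxy of $\nu_j$ with mesh $\delta$, and $A\sqrt\delta\le\Gamma\Delta$, then $Y'$ is a $(q,q^c)$-proxy of $\nu_{j+1}$ with mesh $\Delta$.*

*Proof.* See Appendix A.

**Remark 1.** The bound for $Y'$ does not involve $A$. A large error at one order is absorbed by a longer window at the next, so the constants do not accumulate.

Convex combinations of proxies are proxies. Starting from $Y^1$, we may therefore define $Y^{j+1}$ as a combination of (1) over finitely many weights $\phi_k$, with fixed coefficients $w_k\ge0$ that sum to one. Suppose that $m$ and $\Gamma$ are fixed and that, at each step, as $N\to\infty$, $\delta_{j+1}^2/\delta_j$ has a finite positive limit and
$$\int\phi_k\phi_l\to1_{k=l},\qquad\delta_j\int\phi_k'\phi_l'\to\alpha_k1_{k=l}.$$
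The $w_k$ and $\alpha_k$ may depend on $j$. By Lemma 1, applied with a larger $\Gamma$ if necessary, each $Y^j$ is a $(q,A)$-proxy for every $q$, with $A$ independent of $N$. Let $\varepsilon^j$ be its martingale error, as constructed in the proof of that lemma.

**Lemma 2.** *In this setting, define*
$$G_1:=2\nu_1^2,\qquad G_{j+1}:=2\sum_kw_k^2(\nu_{j+1}+\alpha_kG_j)^2 .$$
*Then $E_{i-1}(\varepsilon^j_i)^2-G_j((i-1)\delta_j)\to0$ in every $L^q$, uniformly over $i$ and over $\mathcal P_m(L)$. Moreover, uniformly over $\mathcal P_m(L)$,*
$$\Big\|\delta_m\sum_iY_i^m-IV_m-\delta_m\sum_i\varepsilon_i^m\Big\|_2=O(\delta_m).\tag{2}$$

*Proof.* See Appendix A.

## 4 Analytic results

Infima are taken over all measurable functions of the observed prices.

### 4.1 The minimax rate at all orders

**Theorem 1.** *There is an absolute constant $L_0$ with the following property. For $L\ge L_0$ there are $0<C_1<C_2$, depending only on $L$, such that for all $m\ge1$ and all $N\ge1$,*
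$$C_1N^{-1/2^m}\le\inf_{\hat I}\sup_{\mathcal P_m(L)}\|\hat I-IV_m\|_2\le C_2N^{-1/2^m},$$
$$C_1N^{-1/2^{m+1}}\le\inf_{\hat\nu}\sup_{\mathcal P_m(L)}\|\hat\nu-\nu_m(1)\|_2\le C_2N^{-1/2^{m+1}}.$$
*The upper bounds hold for the estimators of Definition 2 with $\kappa_j=2^{c(m-j+1)}$, where $c=c(L,4)$.*

*The lower bounds still hold if the Brownian motions driving $\nu_0,\dots,\nu_m$ have a known, constant, non-singular correlation matrix. In that case $C_1$ depends only on a lower bound for its smallest eigenvalue.*

*Proof.* See Appendix A.

**Corollary 1.** *Let $L\ge L_0$ and $m=m_N$. Then $IV_m$ can be estimated consistently in mean square, uniformly over $\mathcal P_m(L)$, if and only if $\log_2\log N-m_N\to\infty$. The same holds for $\nu_m(1)$.*

*Proof.* Both rates tend to zero exactly when $2^{-m_N}\log N\to\infty$. ∎

**Remark 2.** The spot vol-of-vol, which enters the rule $\kappa=2\nu/\sqrt\xi$, has minimax rate $N^{-1/8}$. Attaining it requires no pilot estimate, because the $\kappa_j$ in Theorem 1 are deterministic.

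**Remark 3.** Non-singularity cannot be dropped from the last statement of Theorem 1. If $\nu$ is a CIR process with diffusion parameter $\gamma$, one Brownian motion drives all orders $m\ge1$, and $\nu_m=\gamma^{2^m-2}\nu$. Every $IV_m$ is then a smooth function of $IV_1$ and $IV_2$. The parametric assumption of Toscano and Recchioni (2020) thus ends the regress described in the Introduction.

### 4.2 The exact constant at a fixed order

For $x\in(0,\infty)^m$, let $\mathcal P_m(L,x)$ consist of the models in $\mathcal P_m(L)$ with $\nu_j\le x_j$ for $j=1,\dots,m$. Define
$$\mathcal R_N(L,x):=N^{2^{1-m}}\inf_{\hat I}\sup_{\mathcal P_m(L,x)}E(\hat I-IV_m)^2$$
and
$$\Sigma_1:=2x_1^2,\qquad\Sigma_{j+1}:=8\,x_{j+1}^{3/2}\sqrt{\Sigma_j}.\tag{3}$$

**Theorem 2.** *For every $m\ge1$,*
$$\lim_{L\to\infty}\liminf_{N\to\infty}\mathcal R_N(L,x)=\lim_{L\to\infty}\limsup_{N\to\infty}\mathcal R_N(L,x)=\Sigma_m .$$
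*Explicitly,*
$$\Sigma_m=2^{\,6-5\cdot2^{1-m}}\;x_1^{\,2^{2-m}}\prod_{j=2}^mx_j^{\,3\cdot2^{j-m-1}}.$$

*Proof.* See Appendix A.

The following estimator comes arbitrarily close to the bound when the integers $K_1,\dots,K_{m-1}$ are large. Put $v_1:=2x_1^2$. At step $j$ set $\delta_{j+1}:=\delta_j\lceil K_j\sqrt{v_j/\delta_j}\,\rceil$ and, for $1\le k\le K_j^2$,
$$\omega_k:=\frac{\pi^2k^2}{K_j^2},\qquad v_{j+1}:=\frac{2}{\sum_k(x_{j+1}+\omega_k)^{-2}},\qquad w_k:=\frac{v_{j+1}}{2(x_{j+1}+\omega_k)^2}.\tag{4}$$
Take for $\phi_k$ the normalized linear interpolation of $\sin(\pi kt/\delta_{j+1})$. The estimator is $\delta_m\sum_iY_i^m$.

**Remark 4.** The expression $8x^{3/2}\sqrt\Sigma$ is the optimal variance for estimating the variance $x$ of a Brownian motion observed with Gaussian noise of intensity $\Sigma$ (Gloter and Jacod, 2001; Cai et al., 2010). Theorem 2 shows that each order acts on the next as such a noise, although it is neither observed nor Gaussian. For the volatility of the vol-of-vol, the minimax mean squared error is, in the sense of Theorem 2,
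$$2^{19/4}\,x_1^{1/2}x_2^{3/4}x_3^{3/2}\,N^{-1/4}.$$
For $x_j\equiv1$ and $N=10^7$, the asymptotic formula gives root mean squared errors of about $0.0004$, $0.06$ and $0.69$ at orders 1, 2 and 3.

### 4.3 The asymptotic distribution

**Proposition 1.** *Let Assumption 1 hold, with $m$ and the $\kappa_j$ fixed. Put $G_1=2\nu_1^2$ and $G_{j+1}=2(\nu_{j+1}+3G_j/\kappa_j^2)^2$. Then $\delta_m^{-1/2}(PSRV^{(m)}-IV_m)$ converges stably in law to a centered mixed normal variable with variance $\int_0^1G_m\,dt$. This variance is consistently estimated by $\frac{\delta_m}2\sum_i(Y_i^m-Y_{i-1}^m)^2$.*

*Proof.* See Appendix A.

### 4.4 The impact of noise

**Assumption 2 (Noisy prices).** One observes $\tilde p(i/N)=p(i/N)+\eta_i$, where the $\eta_i$ are i.i.d. $\mathcal N(0,V_\eta)$ and independent of $\mathcal F_1$, and $V_\eta>0$ is fixed.

We now start the recursion one order lower, from $Y_i^0:=\tilde p(i/N)$ and $\delta_0:=1/N$.

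**Theorem 3.** *Under Assumption 2, Theorems 1 and 2 hold with $\sqrt N$ in place of $N$ in the rates and in the normalization of $\mathcal R_N$. The constants $c$, $C_1$ and $C_2$ may also depend on $V_\eta$, and recursion (3) starts from $\Sigma_1=8x_1^{3/2}\sqrt{V_\eta}$.*

*Proof.* See Appendix A.

## 5 Conclusions

Each order of volatility replaces the effective sample size by its square root, and a corrected PSRV, iterated, attains the resulting rate at every order. A sample of $N$ returns therefore reveals about $\log_2\log N$ orders, and one fewer if prices are noisy. At each fixed order, recursion (3) gives the exact minimax constant.

That constant is a worst case over leverage, and we do not claim that it is the best one for a given non-zero leverage. Jumps and finite-sample tuning are not treated here.

## Appendix A: Proofs

We repeatedly use Hölder's inequality, Burkholder's inequality for martingale differences in the form $\|\sum d_i\|_q\le Cq(\sum\|d_i\|_q^2)^{1/2}$, and its analogue for stochastic integrals. Their constants do not depend on the dimension of $B$.

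### Lemma 1

Write $\lesssim$ for an inequality up to a factor $q^c$ with $c=c(L,\Gamma)$.

**(i)** On the cell $(0,\delta]$, let $M(t)=\int_0^t\sigma_0\cdot dB$ and take
$$\varepsilon=\frac2\delta\int_0^\delta M\,dM,\qquad r=\frac1\delta\Big[2M(\delta)\int_0^\delta\mu_0\,dt+\Big(\int_0^\delta\mu_0\,dt\Big)^2\Big].$$
Then $\|\varepsilon\|_q\lesssim1$ and $\|r\|_q\lesssim\sqrt\delta$. Since $E_0M(t)=0$, we may subtract $\mu_0(0)$ from $\mu_0$ in the first term of $E_0r$, which gives $\|E_0r\|_q\lesssim\delta$. For the same reason,
$$E_0\Big[\varepsilon\int_0^\delta g\,dB\Big]=\frac2\delta E_0\int_0^\delta M(t)\big(\sigma_0(t)-\sigma_0(0)\big)g(t)\,dt,$$
whose norm is $\lesssim\delta$.

**(ii)** Write $X=\nu_j$, $V=\nu_{j+1}$, $\mu=\mu_j$ and $\sigma=\sigma_j$. The hypotheses give
$$A|a_i|\lesssim n^{-1/2},\qquad\sum_i|a_i|\lesssim\Delta^{-1/2},\qquad An^{-1/2}\lesssim\sqrt\Delta,\qquad A\sqrt\delta\lesssim\Delta.$$
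Put
$$z_i=\int_{I_i}\phi\,\sigma\cdot dB,\quad\zeta_i=a_i\varepsilon_i+z_i,\quad M_i=\sum_{l\le i}\zeta_l,\quad R=\int_0^\Delta\phi\mu\,dt+\sum_ia_ir_i.$$
Since $\phi'$ is constant on each $I_i$, integration by parts gives $T=M_n+R$. Also, $\|\zeta_i\|_{2q}\lesssim n^{-1/2}$ and $\|M_i\|_{2q}\lesssim1$. Define
$$\varepsilon':=2\sum_iM_{i-1}\zeta_i .$$
Then $E_0\varepsilon'=0$ and $\|\varepsilon'\|_q\lesssim1$.

The remainder $Y'-\Delta^{-1}\int_0^\Delta V\,dt-\varepsilon'$ is the sum of the four terms below. We show that each has $L^q$ norm $\lesssim\sqrt\Delta$, and that its conditional mean given $\mathcal F_0$ has $L^q$ norm $\lesssim\Delta$.

*I) The term $\sum z_i^2-\Delta^{-1}\int V$.* The difference $\sum z_i^2-\int\phi^2V$ is a sum of $n$ martingale differences of norm $\lesssim1/n$. What is left equals $\int(\phi^2-\Delta^{-1})(V(t)-V(0))\,dt$. Here $\|V(t)-V(0)\|_q\lesssim\sqrt\Delta$ and $\|E_0V(t)-V(0)\|_q\lesssim\Delta$.

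*II) The term $2\sum a_i\varepsilon_iz_i$.* Each summand has norm $\lesssim1/n$, so the compensated sum has norm $\lesssim n^{-1/2}$. Freezing $\sigma$ at $t_{i-1}$ and using the last condition of Definition 3 gives $\|E_{i-1}[\varepsilon_iz_i]\|_q\lesssim A\delta\Delta^{-1/2}$. The compensator therefore has norm $\lesssim A\delta/\Delta\lesssim\Delta$.

*III) The term $2M_nR+R^2$.* Splitting $r_i$ into its conditional mean and a martingale difference gives
$$\Big\|\sum a_ir_i\Big\|_{2q}\lesssim A\delta\Delta^{-1/2}+\sqrt\delta\lesssim\Delta.$$
Hence $\|R-\mu(0)\int\phi\|_{2q}\lesssim\Delta$. Both bounds follow, since $|\int\phi|\le\sqrt\Delta$ and $E_0M_n=0$.

*IV) The term $-\sum a_i^2(2\varepsilon_ie_i+e_i^2)$, where $e_i=Y_i-\bar Y-\varepsilon_i$.* We have $e_i=\int_0^\Delta f_i\,dX-\bar\varepsilon+r_i-\bar r$, where $f_i$ is deterministic, $|f_i|\le1$, and bars denote averages over $i$. Thus $\|e_i\|_{2q}\lesssim\sqrt\Delta$. Of the martingale part of $\int f_i\,dX$, only the piece over $I_i$ is correlated with $\varepsilon_i$. Therefore
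$$\|E_0[\varepsilon_ie_i]\|_q\lesssim A\big(\Delta+\sqrt\delta+A/n+A\sqrt\delta\big)\lesssim A\Delta.$$
Both bounds follow from $A\sum a_i^2\lesssim1$.

It remains to check the last condition of Definition 3. Put $c_i=E_{i-1}[\zeta_i\int_{I_i}g\,dB]$ and $c_i^0=\sigma(0)\int_{I_i}\phi g\,dt$. Since $E_0M_{i-1}=0$,
$$E_0\Big[\varepsilon'\int_0^\Delta g\,dB\Big]=2\sum_iE_0[M_{i-1}(c_i-c_i^0)].$$
This has norm $\lesssim\Delta$, because $\sum_i\|c_i-c_i^0\|_{2q}\lesssim A\delta\Delta^{-1/2}+\Delta\lesssim\Delta$. ∎

### Lemma 2

For $j=1$, freeze $\sigma_0$ at the left end of the cell. For the induction step, use the notation of the previous proof, with a superscript $k$ for the weight $\phi_k$.

The induction hypothesis, the bound in II) and the $L^q$-continuity of $V$ and $G_j$ give, uniformly in $i$ and in every $L^q$,
$$E_{i-1}[\zeta_i^k\zeta_i^l]=c_i^{kl}+o(1/n),\qquad c_i^{kl}:=a_i^ka_i^lG_j(0)+V(0)\int_{I_i}\phi_k\phi_l .\tag{5}$$
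The $c_i^{kl}$ are $\mathcal F_0$-measurable and of order $1/n$. Their sum over $i$ is $1_{k=l}(V(0)+\alpha_kG_j(0))+o(1)$. Since $\varepsilon^{j+1}=2\sum_i\sum_kw_kM^k_{i-1}\zeta_i^k$, applying (5) twice yields
$$E_0(\varepsilon^{j+1})^2=4\sum_{k,l}w_kw_l\sum_{i'<i}c^{kl}_{i'}c_i^{kl}+o(1)=2\sum_{k,l}w_kw_l\Big(\sum_ic_i^{kl}\Big)^2+o(1)=G_{j+1}(0)+o(1).$$

For (2), split each $r_i$ into its conditional mean and a martingale difference. Each part contributes $O(\delta_m)$ to $\delta_m\sum r_i$. The part of $[0,1]$ not covered by cells also contributes $O(\delta_m)$. ∎

### Theorem 1

**I) Upper bounds.** Put $q_j=2^{m-j+1}$, so that $\kappa_j=q_j^c$. As long as $\delta_j\le1$,
$$2\kappa_j\sqrt{\delta_j}\le\delta_{j+1}\le4\kappa_j\sqrt{\delta_j}.$$
The maps $\delta\mapsto4\kappa_j\sqrt\delta$ are increasing and preserve $(1,\infty)$. Iterating them gives
$$\min(\delta_m,1)\le N^{-2^{1-m}}\prod_{i\ge0}\big(2^{2+c(i+2)}\big)^{2^{-i}}=2^{4+6c}N^{-2^{1-m}}.\tag{6}$$

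If $\delta_m>1$, the estimators are zero and their errors are at most $16^L$. By (6), this is enough.

If $\delta_m\le1$, Lemma 1 shows inductively that $Y^j$ is a $(q_j,q_j^c)$-proxy. In particular $Y^m$ is a $(2,2^c)$-proxy. Hence, with $k=\lfloor\delta_m^{-1/2}\rfloor$ and $C=C(L)$,
$$\|PSRV^{(m)}-IV_m\|_2\le C\sqrt{\delta_m},\qquad\|\hat\nu_m(1)-\nu_m(1)\|_2\le C\big(k^{-1/2}+\sqrt{k\delta_m}\big).$$
Now apply (6).

**II) Models for the lower bounds.** Let $W_0,\dots,W_m$ be Brownian motions whose constant correlation matrix has smallest eigenvalue at least $\underline\rho>0$. On $(-1,1)$ define $U(y)=(1-y^2)^{-1}$ and the decreasing function $b(y)=-yU(y)^2$. Take $p(0)=0$ and
$$dp=\sqrt{\nu_1}\,dW_0,\qquad d\nu_j=b(\nu_j-2)\,dt+\sqrt{\nu_{j+1}}\,dW_j,\quad\nu_j(0)=2\quad(1\le j<m).$$
At the top, take either $\nu_m\equiv\theta\in(1,3)$ or $\nu_m=2+\tanh W_m$.

Suppose $\nu_{j+1}\le3$. Using $y^2U=U-1$, Itô's formula bounds the drift of $U(\nu_j-2)^q$ by
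$$qU^{q+2}(Cq-2U)\le(Cq)^{q+4},$$
with $C$ absolute. By downward induction, every $\nu_j$ stays in $(1,3)$, and $\|U(\nu_j(t)-2)\|_q\le Cq$ for $j<m$. The confinement also holds if a bounded drift is added.

Since $|b|\le U^2$, $|b'|\le CU^3$ and $U$ is convex, these models lie in $\mathcal P_m(L_0)$ for an absolute $L_0$.

**III) The coupling.** Perturb the top order, either to $\nu_m'\equiv\theta'\in(1,3)$ or to $\nu'_m=2+\tanh(W_m+\psi)$. Here $\psi$ is deterministic and Lipschitz with $\psi(0)=0$, and in the first case we put $\psi=0$.

Let $\lambda_j=N^{2^{-j}}$ and $D_j=\nu_j'-\nu_j$. For $j=m-1,\dots,1$, solve
$$d\nu_j'=\big[b(\nu_j'-2)-\lambda_jD_j\big]dt+\sqrt{\nu'_{j+1}}\,dW_j,\qquad\nu_j'(0)=2.$$
Because $b$ is decreasing and all the variances exceed one,
$$\frac d{dt}ED_j^2\le-2\lambda_jED_j^2+\tfrac14ED_{j+1}^2 .$$
Put $d_j=E\int_0^1D_j^2\,dt$. Integrating, and using $\lambda_j=\lambda_{j+1}^2$, we get
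$$\lambda_j^2d_j\le\tfrac18\lambda_{j+1}^2d_{j+1}.\tag{7}$$

Let $W=(W_1,\dots,W_m)$ and $W'=W+\int u\,dt$, where $u_j=-\lambda_jD_j/\sqrt{\nu'_{j+1}}$ for $j<m$ and $u_m=\psi'$. The process $u$ is bounded. By Girsanov's theorem there is a measure $P'$ under which $W'$ has the original law of $W$, and
$$KL(P\|P')\le(2\underline\rho)^{-1}E\int_0^1|u|^2dt .$$
Under $P'$, the $\nu_j'$ solve the equations of II), driven by $W'$.

Write $W_0=\varrho\cdot W+sW^\perp$, with $W^\perp$ a Brownian motion independent of $W$. Then $s^2\ge\underline\rho$ and $|\varrho|^2\le1/\underline\rho$. Given $W$, the returns are independent and normal, with means $\int_{I_i}\sqrt{\nu_1}\,\varrho\cdot dW$ and variances $s^2\int_{I_i}\nu_1\,dt$.

Compare this kernel with the one built from $(\nu_1',W')$. The ratios of the variances lie in $[1/3,3]$, and their squared distances from one are at most $N\int_{I_i}D_1^2\,dt$. The means differ by
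$$\int_{I_i}\big(\sqrt{\nu_1'}-\sqrt{\nu_1}\big)\varrho\cdot dW+\int_{I_i}\sqrt{\nu_1'}\,\varrho\cdot u\,dt .$$
So the expected divergence between the kernels is at most $C(Nd_1+E\int|u|^2dt)$, with $C=C(\underline\rho)$.

Since $N=\lambda_1^2$, the chain rule and (7) bound the divergence between the two joint laws of $W'$ and the returns by
$$C\Big(\sum_{j\le m}\lambda_j^2d_j+\int_0^1\psi'^2\Big)\le2C\Big(\lambda_m^2d_m+\int_0^1\psi'^2\Big).\tag{8}$$
This constant depends on neither $m$ nor $N$.

**IV) Conclusion.** For $IV_m$, take $\theta=2$ and $\theta'=2+\tau$ with $\tau=c_0/\lambda_m$. For small $c_0=c_0(\underline\rho)$, (8) and Pinsker's inequality put the two laws of the returns within $1/4$ in total variation. Every estimator therefore errs by at least $\tau/2$ with probability at least $3/8$ under one of them.

For $\nu_m(1)$, take the second model and $\psi(t)=\tau(1-\lambda_m(1-t))_+$ with $\tau=c_0\lambda_m^{-1/2}$. Then $d_m\le\tau^2/\lambda_m$ and $\int\psi'^2=\tau^2\lambda_m$.

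Project $\hat\nu$ onto $[1,3]$ and put $\mathcal E=\operatorname{artanh}(\hat\nu-2)-W_m(1)$. By (8), for small $c_0$ the laws of $\mathcal E$ and $\mathcal E-\tau$ are within $1/4$ in total variation. Hence $P(|\mathcal E|<\tau/2)\le5/8$. Also, $P(|W_m(1)|>2)<1/8$. With probability at least $1/4$ neither event occurs, and then $|\hat\nu-\nu_m(1)|$ exceeds an absolute multiple of $\tau$. ∎

### Theorem 2

**I) Upper bound.** For the choice (4) we have $\alpha_k=\omega_k/v_j$. Each $G_j$ is an increasing function of $(\nu_1,\dots,\nu_j)$ and equals $v_j$ at $x$. By Lemma 2, the mean squared error is at most $\delta_m(v_m+o(1))$, uniformly over $\mathcal P_m(L,x)$.

Moreover, $N^{2^{1-j}}v_j\delta_j\to\Sigma_j^K$, where $\Sigma^K_1=2x_1^2$ and $\Sigma_{j+1}^K=K_jv_{j+1}\sqrt{\Sigma_j^K}$. As $K_j\to\infty$,
$$\frac2{K_jv_{j+1}}\to\int_0^\infty\frac{dy}{(x_{j+1}+\pi^2y^2)^2}=\frac1{4x_{j+1}^{3/2}}.\tag{9}$$
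Thus $\Sigma_m^K\to\Sigma_m$ when all the $K_j$ tend to infinity.

For the lower bound we enlarge the data and show, order by order, that the score of a cell is close to $\varepsilon^j/v_j$.

**II) A reference model.** Fix $0<\tau<\min_jx_j/4$ and put $\bar x_j=x_j-2\tau$. Let $s_j$ be smooth, positive and constant outside a compact set, with $s_j(y)=\sqrt y$ for $|y-\bar x_j|\le\tau$.

Let $W_0,\dots,W_{m-1}$ be independent Brownian motions. Let $X_m\equiv\theta$, where $|\theta-\bar x_m|\le HN^{-2^{-m}}$ and $H$ is fixed. Put $p=X_0$, with $X_0(0)=0$ and
$$dX_0=s_1(X_1)\,dW_0,\qquad dX_j=-\Lambda(X_j-\bar x_j)\,dt+s_{j+1}(X_{j+1})\,dW_j,\quad X_j(0)=\bar x_j\quad(1\le j<m).$$
We run the model slightly past time 1, so that the last cell is complete. This only adds data.

The diffusion coefficients are bounded. The maximal inequality on intervals of length $1/\Lambda$ therefore shows that $\sup_t|X_j(t)-\bar x_j|\to0$ in every $L^q$ as $\Lambda\to\infty$, for $1\le j<m$.

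In this model $\nu_j=f_j(X_1,\dots,X_j)$, where $f_1=s_1^2$ and $f_{j+1}=\sum_{l\le j}(\partial_lf_j)^2s_{l+1}^2$. The $f_j$ and their derivatives are bounded, and $f_j=X_j$ when $|X_l-\bar x_l|<\tau$ for all $l\geq1$. For fixed $\Lambda$ the model satisfies Assumption 1.

Construct $Y^j$ by (1) and (4), with $\bar x$ in place of $x$ and with *cosines* in place of sines. The $\alpha_k$ are the same as for sines. Each $\varepsilon^j$ is a stochastic integral against $W_0,\dots,W_{j-1}$, with moments bounded uniformly in $\Lambda$.

From now on, $o(1)$ denotes a term that vanishes in every $L^q$, uniformly over cells and $\theta$, when first $N\to\infty$ and then $\Lambda\to\infty$. At step $j$, write $V=\bar x_{j+1}$ and $K=K_j$, and let $T_k$ be the statistic $T$ for $\phi_k$.

By (5) and the martingale central limit theorem, the $T_k$ are asymptotically independent $\mathcal N(0,V+\omega_k)$, with convergence of all moments. Also by (5), $\sum_i(\zeta_i^k)^2=V+\omega_k+o(1)$. Hence
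$$\frac{\varepsilon^{j+1}}{v_{j+1}}=\frac12\sum_{k=1}^{K^2}\frac{T_k^2-V-\omega_k}{(V+\omega_k)^2}+o(1).\tag{10}$$
All moments of Gaussian quadratic forms are comparable. So, at every order,
$$\|\varepsilon^j\|_q\le C_q\sqrt{v_j}+o(1),\tag{11}$$
where $C_q$ depends only on $q$.

**III) Enlarged data and their scores.** Call a cell of mesh $\delta_j$ a $j$-cell. The data of a 1-cell are the price at its right end. The data of a $(j+1)$-cell are the data of its $j$-cells, together with $X_j$ at its right end.

Let $\mathcal G_j=\sigma(W_j,\dots,W_{m-1})$, and let $t$ be the left end of a $j$-cell. Given $\mathcal G_j\vee\mathcal F_t$, the law of the cell's data depends only on the path $y$ of $X_j$ and on $X_0(t),\dots,X_{j-1}(t)$. The latter belong to the earlier data. This law is defined for every continuous $y$.

*Claim.* For continuous $h$, this law is differentiable in total variation along $y+sh$. Its derivative has a density $\ell^j[h]$ with respect to the law itself. This score is linear in $h$ and has conditional $L^q$ norm at most $C\sup|h|$, uniformly in $y$, in the initial values, and in $N$ and $\Lambda$ with $\Lambda\delta_m\le1$.

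For $j=1$ the return $\Delta p$ is normal, and
$$\ell^1[h]=\frac{\int(s_1^2)'(y)h\,dt}{2\int s_1^2(y)\,dt}\Big(\frac{(\Delta p)^2}{\int s_1^2(y)\,dt}-1\Big).$$
This proves the claim for $j=1$. It also shows that $\ell^1[1]=\varepsilon^1/v_1+o(1)$.

Assume the claim for $j$ and consider a $(j+1)$-cell $(0,\Delta]$, made of $n$ cells of mesh $\delta=\delta_j$. Write $X=X_j$ and $W=W_j-W_j(0)$, and let $y$ be the path of $X_{j+1}$. Let $E'$ be expectation given $\mathcal G_{j+1}\vee\mathcal F_0$, and let $\mathcal H$ be that $\sigma$-field enlarged by the cell's data.

Given the path $X$, the joint law of the data of the $j$-cells is a product of kernels. It is therefore Lipschitz in $X$ and differentiable, with score
$$S[h]=\sum_i\ell^j_i[h].$$
Given $\mathcal G_j$, this is a martingale sum.

Given $y$, the process $X$ is Gaussian. It can be generated by drawing $z=X(\Delta)$ and then correcting an independent copy of $X$ by linear regression on its endpoint. The density of $z$ and the resulting path are both differentiable along $y+sh$, the path in $L^1$ for the supremum norm. Thus the law of the cell's data is differentiable in total variation.

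To identify the derivative, put
$$\Psi_0(t)=\frac t{\sqrt\Delta},\qquad\Psi_k(t)=\frac{\sqrt{2\Delta}}{\pi k}\sin\frac{\pi kt}\Delta\quad(k\ge1),\qquad\beta_k=\int_0^\Delta\frac{\Psi_k'+\Lambda\Psi_k}{s_{j+1}(y)}\,dW .$$
The Cameron–Martin shift of $W$ associated with $\beta_k$ moves $X$ in the direction $\Psi_k$. Let $F$ be a bounded function of the data with a bounded derivative in $z$. Let $\chi$ be a constant or, given $y$, a Wiener integral. Differentiating the Cameron–Martin formula gives
$$E'\big[\chi\{F\,S[\Psi_k]+\Psi_k(\Delta)\partial_zF\}\big]=E'\big[F\,(\chi\beta_k-E'[\chi\beta_k])\big].\tag{12}$$

The derivative of $X$ along $y+sh$ is
$$\dot X(t)=\int_0^te^{-\Lambda(t-u)}s_{j+1}'(y(u))h(u)\,dW(u),$$
and that of $E'F$ is $E'[F\,S[\dot X]+\dot X(\Delta)\partial_zF]$. Applying (12) with $k=0$ and $\chi_0=\dot X(\Delta)/\sqrt\Delta$, we obtain
$$\ell^{j+1}[h]=E\big[S[\dot X-\chi_0\Psi_0]+\chi_0\beta_0-E'[\chi_0\beta_0]\;\big|\;\mathcal H\big].\tag{13}$$
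Its conditional $L^q$ norm is at most $C(\sqrt{n\Delta}+1)\sup|h|$. Since $n\Delta\to K^2v_j$, the claim follows.

**IV) The score is close to the proxy error.** Define
$$e_j(q):=\limsup_{\Lambda\to\infty}\limsup_{N\to\infty}\ \sup_{\text{cells},\,\theta}\sqrt{v_j}\,\big\|\ell^j[1]-\varepsilon^j/v_j\big\|_q .$$
We have $e_1(q)=0$. We prove that
$$e_{j+1}(q)\le CK_j^{-1/2}+C(K_j)\,e_j(4q),\tag{14}$$
where neither constant depends on $K_1,\dots,K_{j-1}$, and $C$ does not depend on $K_j$.

Put $Z_k=\sqrt V\int_0^\Delta\Psi_k'\,dW$ and $\gamma_k=V/(V+\omega_k)$. For $1\le k\le K^2$, define
$$U_k=\gamma_k\Big\{\big(Z_k-(1-\gamma_k)T_k\big)\big(S[\Psi_k]-\beta_k\big)+E'[Z_k\beta_k]\Big\}.$$
Here $T_k$ is $\mathcal H$-measurable and $\Psi_k(\Delta)=0$. So (12), with $\chi=1$ and with $\chi=Z_k$, gives $E[U_k|\mathcal H]=0$. By (13) with $h=1$, we have $\ell^{j+1}[1]=E[Q|\mathcal H]$, where
$$Q=S[\dot X-\chi_0\Psi_0]-\frac1{2V}\sum_{k=1}^{K^2}U_k+\big(\chi_0\beta_0-E'[\chi_0\beta_0]\big).$$
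The last bracket has norm at most $C$.

Next we replace $S[h]$ by $S^*[h]=\sum_ih(t_{i-1})\varepsilon_i^j/v_j$ throughout $Q$. The directions that occur are $\mathcal G_j$-measurable, have size $O(\sqrt\Delta)$, and oscillate by $O(\sqrt\delta)$ on each $I_i$, in every $L^q$. Both $\ell^j_i$ and $\varepsilon_i^j$ are martingale differences given $\mathcal G_j$. By linearity, the claim and Burkholder's inequality,
$$\|S[h]-S^*[h]\|_{2q}\le C\sqrt{n\Delta/v_j}\;e_j(4q)+o(1)=CKe_j(4q)+o(1).$$
The replacement therefore changes $Q$ by at most $C(K)e_j(4q)+o(1)$ in $L^q$.

We now evaluate the remaining terms. Since $\Psi_k''=-(\pi k/\Delta)^2\Psi_k$, we have $a_i^k=(\omega_k/v_j)\Psi_k(t_{i-1})+o(\sqrt\Delta)$. Hence
$$S^*[\Psi_k]=\frac{T_k-Z_k}{\omega_k}+o(1),\qquad\beta_k=\frac{Z_k}V+o(1),\qquad E'[Z_k\beta_k]=1+o(1).$$
Furthermore, the sine expansion of the Brownian bridge gives
$$\dot X-\chi_0\Psi_0=\frac1{2V}\sum_{k\ge1}Z_k\Psi_k+o(\sqrt\Delta).$$
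At each time, the terms with $k>K^2$ have total variance at most $C\Delta/K^2$. By (11), their contribution to $S^*$ has norm at most $C\sqrt{n\Delta/v_j}/K+o(1)=C+o(1)$.

For $k\le K^2$ we use the following identity, valid when $\gamma=V/(V+\omega)$:
$$\frac{Z(T-Z)}\omega-\gamma\Big\{\big(Z-(1-\gamma)T\big)\Big(\frac{T-Z}\omega-\frac ZV\Big)+1\Big\}=\frac{V(T^2-V-\omega)}{(V+\omega)^2}.$$
It shows that $Q$ differs from the leading term on the right of (10) by at most $C+C(K)e_j(4q)+o(1)$ in $L^q$. That term is $\mathcal H$-measurable, so the same bound holds for $E[Q|\mathcal H]$. By (9), $v_{j+1}\le C/K$, and (14) follows.

**V) Conclusion.** Let $\epsilon>0$. Choose $K_{m-1}$ large, then $K_{m-2}$, and so on. By (9) and (14), we can arrange that $e_m(2)\le\epsilon$ and $\Sigma_m^K\ge(1-\epsilon)\Sigma_m(\bar x)$. The Fisher information about $\theta$ in the enlarged data then satisfies
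$$I_N(\theta)=\sum_i\|\ell_i^m[1]\|_2^2\le N^{2^{1-m}}\,\frac{(1+\epsilon)^2+o(1)}{(1-\epsilon)\Sigma_m(\bar x)}.$$

We use the van Trees inequality (Gill and Levit, 1995) with the squared-cosine prior. On an interval of half-length $a$, it bounds the maximal mean squared error from below by $(\sup_\theta I_N(\theta)+\pi^2/a^2)^{-1}$. We take $a=HN^{-2^{-m}}$. Estimators may be projected onto the interval, so that the normalized loss is at most $4H^2$.

Finally, we pass to models in $\mathcal P_m(L,x)$. Let $\tilde b$ be smooth on $(-1,1)$, zero on $[-1/2,1/2]$, and equal near $\pm1$ to the function $b$ used for Theorem 1. Take $dp=\sqrt{\nu_1}\,dW_0$, $\nu_m\equiv\theta$ and, for $1\le j<m$,
$$d\nu_j=\Big[-\Lambda(\nu_j-\bar x_j)+\tilde b\Big(\frac{\nu_j-\bar x_j}{2\tau}\Big)\Big]dt+\sqrt{\nu_{j+1}}\,dW_j,\qquad\nu_j(0)=\bar x_j.$$
The computation in part II) of the proof of Theorem 1 shows that $|\nu_j-\bar x_j|<2\tau$, and that this model lies in $\mathcal P_m(L,x)$ for $L\ge L(\Lambda,\tau,x)$.

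Here $IV_m=\theta$. The prices coincide with those of the reference model unless some $|X_j-\bar x_j|$ reaches $\tau$. That event has probability $o(1)$, so the two normalized risks differ by at most $4H^2o(1)$. Therefore
$$\lim_{L\to\infty}\liminf_{N\to\infty}\mathcal R_N(L,x)\ge\Big(\frac{(1+\epsilon)^2}{(1-\epsilon)\Sigma_m(\bar x)}+\frac{\pi^2}{H^2}\Big)^{-1}.$$
Let $H\to\infty$, $\epsilon\to0$ and $\tau\to0$. ∎

### Proposition 1

For the tent, $\alpha=3/\kappa_j^2$. By (2), it suffices to study the martingale differences $\sqrt{\delta_m}\,\varepsilon_i^m$. Summed up to any time $t$:

- their conditional variances converge in probability to $\int_0^tG_m$, by Lemma 2;
- their fourth moments are $O(\delta_m)$;
- their conditional covariances with the increments of $B$ are $O(\sqrt{\delta_m})$, by Definition 3;
- their conditional covariances with any bounded martingale orthogonal to $B$ vanish, since $\varepsilon^m_i$ is a stochastic integral against $B$.

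These four conditions imply the stated stable convergence (Jacod and Shiryaev, 2003, Theorem IX.7.28).

Moreover, $Y_i^m-Y_{i-1}^m=\varepsilon_i^m-\varepsilon_{i-1}^m+O(\sqrt{\delta_m})$ in every $L^q$. Burkholder's inequality and Lemma 2 give $\delta_m\sum(\varepsilon^m_i)^2\to\int_0^1G_m$ and $\delta_m\sum\varepsilon^m_{i-1}\varepsilon^m_i\to0$ in probability. This proves the last statement. ∎

### Theorem 3

Enlarge $\mathcal F_t$ by the $\eta_i$ with $i/N\le t$. Then $Y^0$ is a $(q,q^c)$-proxy of $\nu_0$, with $\varepsilon_i=\eta_i$ and $r_i=p(i/N)-N\int_{I_i}p\,dt$. Lemma 2 holds with $G_0=v_0=V_\eta$. Both upper bounds follow as before, with one more step in the recursion.

For the lower bounds of Theorem 1, take $\lambda_j=N^{2^{-j-1}}$ for $j\ge0$, and couple the prices as well:
$$dp'=-\lambda_0D_0\,dt+\sqrt{\nu_1'}\,dW_0,\qquad D_0=p'-p,\qquad D_0(0)=0.$$
Then (7) also holds for $j=0$. The variables $D_0(t)$ are sub-Gaussian uniformly in $t$. Novikov's condition therefore holds on short intervals, and Girsanov's theorem applies to $(W_0,\dots,W_m)$.

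Given the paths, the observations are independent and normal with variance $V_\eta$. The expected divergence between the two kernels is
$$\frac1{2V_\eta}\sum_iED_0(i/N)^2\le\frac1{8V_\eta}\sum_i\int_0^{i/N}e^{-2\lambda_0(i/N-t)}ED_1(t)^2\,dt\le\frac{1+N/(2\lambda_0)}{8V_\eta}\,d_1\le\frac{\lambda_1^2d_1}{4V_\eta}.$$
Thus (8) holds with the new $\lambda_m$, and the rest of that proof is unchanged.

For the lower bound of Theorem 2, start the induction from 0-cells, whose data are $\tilde p(i/N)$. Their score is $\ell_i^0[h]=h(i/N)\eta_i/V_\eta$. So the claim and (11) hold for $j=0$, and $e_0(q)=0$. Parts III) and IV) apply to the step from $j=0$ to $j=1$, with $\Lambda$ replaced by zero in $\dot X$ and $\beta_k$. The later steps and part V) are unchanged. ∎
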